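\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\sff}{\mathrm{II}}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\left\langle{#1,#2}\right\rangle}

\title{Riemannian adaptive optimization methods with momentum:\\
a convergence analysis with a sharp curvature term}
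\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakai and Iiduka introduced a framework of adaptive methods on embedded
submanifolds of Euclidean space and proved its convergence in the absence of
momentum. This paper extends their main theorem to every momentum parameter
$\beta\in[0,1)$, with no further hypothesis on the manifold or the objective.
The extension also admits non-diagonal and non-monotone preconditioners, so it
covers Riemannian Adam as well as Riemannian AMSGrad. Momentum adds one term to
the bound on the squared gradient norm. The term has order
$\min\{1/b,\kappa^2\alpha^2/b^2\}$, where $\alpha$ is the step size, $b$ is the
mini-batch size, and $\kappa\in[0,\infty]$ bounds the extrinsic curvature of the
manifold and the retraction. A matching lower bound holds for all $\alpha$, $b$
and $\kappa$. If $\kappa<\infty$, in particular on compact manifolds, all four
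rates of Sakai and Iiduka remain valid with momentum. If $\kappa=\infty$, their
rates for constant step sizes remain valid, but Riemannian AMSGrad with
diminishing step sizes and a fixed mini-batch size can drive a convex objective
to $+\infty$ for every $\beta>0$.
\end{abstract}

\section{Introduction}
Principal component analysis, matrix completion and the training of networks with
orthogonal layers are stochastic optimization problems on manifolds
\citep{absil2008,boumal2023}. The basic method for them is Riemannian stochastic
gradient descent (RSGD) \citep{bonnabel2013}. In Euclidean space, plain
stochastic gradient descent is often replaced by Adam \citep{kingma2015} or
AMSGrad \citep{reddi2018}. These methods combine a coordinate-wise preconditioner
with momentum, an exponential moving average of past gradients. Their nonconvex
analysis with a constant momentum parameter is well developed
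\citep{chen2019,alacaoglu2020,defossez2022}.

\citet{becigneul2019} extended AMSGrad to products of manifolds, with one
adaptive scalar per factor, and \citet{kasai2019} used row and column weights on
matrix manifolds. \citet{sakai2025} gave a framework for arbitrary embedded
submanifolds. It forms the momentum and the preconditioner in the ambient space
and projects the resulting direction onto the tangent space, so no vector
transport is needed. Its versions of AMSGrad and Adam are called RAMSGrad and
RAdam.

Several later studies also average in the ambient space.
\citet{zangrando2026} proved a convex regret bound on the Stiefel manifold with a
geometrically decaying momentum parameter. \citet{zhang2026} analyzed a
retraction-free Adam-type method on that manifold. They obtained the rate
$\mathcal{O}(\log K/\sqrt K)$ for decaying momentum and convergence to a
neighborhood for constant momentum. The closest analysis of constant momentum
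that we know is due to \citet{wang2026}, who treated heavy-ball and Adam variants
of a sequential quadratic programming method for equality constraints. They
assume a bounded and Lipschitz Euclidean gradient and a Lipschitz, uniformly
full-rank constraint Jacobian, which makes the curvature bounded. Their
heavy-ball bound has the form $\mathcal{O}(1/(\alpha K))+C\alpha$. The constant
$C$ grows linearly with the curvature bound and stays positive when the gradients
are exact.

\subsection{Motivations}
Let $\alpha_k$, $b_k$ and $H_k$ be the step size, the mini-batch size and the
preconditioner at step $k$. The main theorem of
\citet[Theorem 3.4]{sakai2025} is the inequality
\begin{align}\label{eq:source}
\sum_{k=1}^K\alpha_k\left(\mu-\frac{L\nu^2\alpha_k}{2}\right)
\ex\norm{\grad f(x_k)}^2\leq C_1+C_2\sum_{k=1}^K\frac{\alpha_k^2}{b_k}.
\end{align}
It requires diagonal matrices with $\mu I\preceq H_k^{-1}\preceq\nu I$,
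nonincreasing $\alpha_k$ and $\alpha_kH_k^{-1}$, and no momentum. The last
restriction arises because the usual Euclidean proof extrapolates linearly
between iterates and thereby leaves the manifold. The experiments of that paper
use the momentum parameter $0.9$, so \eqref{eq:source} covers neither the
RAMSGrad nor the RAdam tested there.

There is also a geometric reason for caution. Inequality \eqref{eq:source} is
insensitive to how the manifold bends, whereas momentum adds vectors from
different tangent spaces. We therefore ask whether \eqref{eq:source} holds with
momentum and, if it does not, what the correct inequality is.

\subsection{Contributions}
The first contribution is an extension of \eqref{eq:source} to every momentum
parameter $\beta\in[0,1)$ (Theorem \ref{thm:main}). Under the remaining
hypotheses of \eqref{eq:source}, and with $\Gamma=(1+3\beta)/(1-\beta)$, it gives
\begin{align}\label{eq:intro}
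\sum_{k=1}^K\alpha_k\left(\frac{\mu}{\Gamma}-\frac{\Gamma L\nu^2\alpha_k}{2}\right)
\ex\norm{\grad f(x_k)}^2\leq C_1+C_2\sum_{k=1}^K\frac{\alpha_k^2}{b_k}
+C\beta\sum_{k=1}^K\alpha_k
\min\left\{\frac{1}{b_k},\frac{\kappa^2\alpha_k^2}{b_k^2}\right\}.
\end{align}
At $\beta=0$ this is \eqref{eq:source}. The curvature bound $\kappa$
(Definition \ref{def:kappa}) may be infinite, so it imposes no hypothesis. The
constants and the admissible step sizes do not depend on $\kappa$, and the new
term vanishes when the gradients are exact. If $\kappa<\infty$, all four rates in
\citet[Theorems 3.5--3.8]{sakai2025} follow for RAMSGrad with momentum, and a
tuned step size gives $\mathcal{O}(1/\sqrt{bK}+\kappa^2/(bK))$
(Theorem \ref{thm:rates}). Theorem \ref{thm:main} also has a dimension-free form
that needs neither bounded gradients nor monotone preconditioners. It yields a
guarantee for RAdam whenever $\beta^4\leq\beta_2$ (Theorem \ref{thm:adam}).

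The second contribution shows that the last term of \eqref{eq:intro} has the
correct order for every constant step size, mini-batch size and curvature bound
(Theorem \ref{thm:lower}). The example is an intrinsically flat manifold with the
exponential map and a convex objective.

The third contribution settles the case of unbounded curvature. For every
$\beta>0$, every fixed $b$ and all nonincreasing step sizes with an infinite sum,
there is a plane curve on which all the assumptions of \citet{sakai2025} on the
problem hold and RAMSGrad diverges (Theorem \ref{thm:diverge}). Thus
\eqref{eq:source} itself cannot be extended to momentum. For $H_k=I$, $b=1$ and
diminishing step sizes, the worst-case limiting error is exactly
$\beta^2\sigma^2$, where $\sigma^2$ is the variance bound
(Corollary \ref{cor:exact}).

Some tools in our proofs are borrowed. Replacing $H_k$ by $H_{k-1}$ and
telescoping a trace follows \citet{sakai2025}. The splitting of momentum into
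signal and noise is used by \citet{liu2020}, and recursions that avoid
extrapolated iterates are used by \citet{alacaoglu2020} and \citet{defossez2022}.
Lemma \ref{lem:average}(ii) is a dissipation inequality of the kind studied by
\citet{hu2017} and \citet{moalemi2026}. Here it controls the signal without
comparing tangent spaces, which confines the effect of curvature to the noise.

\section{Mathematical preliminaries}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product
and norm of $\real^d$. For linear maps, $\norm{\cdot}$ is the operator norm. The
set of symmetric positive-definite matrices is $\mathcal{S}^d_{++}$, the Loewner
order is $\preceq$, and $\norm{z}_A^2:=\ip{z}{Az}$. We use the convention
$0\cdot\infty=0$.

Throughout, $M\subset\real^d$ is a smooth embedded submanifold with the induced
metric, and $P_x$ is the orthogonal projection onto $T_xM$. The Riemannian
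gradient of a smooth function $f$ is regarded as a map $\grad f:M\to\real^d$. A
retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and
$\mathrm{D}R_x(0)=\mathrm{id}_{T_xM}$. The exponential map is denoted by $\Exp$.

\begin{definition}[Curvature bound]\label{def:kappa}
A number $\kappa\in[0,\infty]$ is a curvature bound of $(M,R)$ if
\begin{align*}
\norm{\frac{d^2}{dt^2}R_x(tu)}\leq\kappa
\end{align*}
for all $x\in M$, all unit vectors $u\in T_xM$, and all $t\geq0$ with
$\kappa t\leq1$.
\end{definition}

\subsection{Examples}
The value $\kappa=\infty$ is always admissible. For $M=\real^d$ and
$R_x(\eta)=x+\eta$, we can take $\kappa=0$. For a complete $M$ and $R=\Exp$, we
can take the supremum of $\norm{\sff(u,u)}$ over unit tangent vectors, where
$\sff$ is the second fundamental form. If $M$ is compact, every retraction has a
finite curvature bound, namely the larger of $1$ and the maximum of the above
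norm over $x$, $u$ and $t\in[0,1]$.

On the Stiefel manifold $\{X\in\real^{n\times p}\mid X^\top X=I\}$, the polar
retraction has $\kappa=2$ for all $n$ and $p$. To see this, write
$R_X(tU)=(X+tU)D(t)$ with $D(t)=(I+t^2U^\top U)^{-1/2}$. The second derivative is
$2UD'+(X+tU)D''$. Let $\lambda_i$ be the eigenvalues of $U^\top U$, whose sum is
$1$, and let $y_i=t^2\lambda_i$. The squared Frobenius norms of the two summands
are $\sum_i4\lambda_i^2y_i(1+y_i)^{-3}$ and
$\sum_i\lambda_i^2(2y_i-1)^2(1+y_i)^{-4}$, and each is at most $1$.

\subsection{Riemannian stochastic optimization problem}
The objective is $f=N^{-1}\sum_{i=1}^Nf_i$, where each $f_i:M\to\real$ is smooth.
At step $k$ we draw i.i.d.\ indices $i_{k,1},\ldots,i_{k,b_k}\in\{1,\ldots,N\}$,
independently of the earlier steps. The sampling is with replacement, so $b_k$
may exceed $N$. We set
\begin{align*}
\nabla_k:=\grad f(x_k),\qquad
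g_k:=\frac{1}{b_k}\sum_{j=1}^{b_k}\grad f_{i_{k,j}}(x_k),\qquad
\xi_k:=g_k-\nabla_k.
\end{align*}
The symbol $\ex_k$ denotes the expectation conditional on the first $k-1$
mini-batches. The point $x_1$ and the sequences $(\alpha_k)$ and $(b_k)$ are
deterministic. Each iterate takes finitely many values, so all expectations
below exist.

\subsection{Riemannian adaptive methods with momentum}
Algorithm \ref{alg:general} is the framework of \citet[Algorithm 1]{sakai2025}
with an exponential moving average as the first moment. Our $\beta$ is their
$\beta_1$, and we allow $H_k$ to be non-diagonal.

\begin{algorithm}[ht]
\caption{Adaptive method with momentum on $M\subset\real^d$.\label{alg:general}}
\begin{algorithmic}[1]
\Require $x_1\in M$, retraction $R$, step sizes $\alpha_k>0$, mini-batch sizes
$b_k$, maps $\psi_k$, $\beta\in[0,1)$.
\State $m_0=0$.
\For{$k=1,2,\ldots$}
\State Compute the mini-batch gradient $g_k$.
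\State $m_k=\beta m_{k-1}+(1-\beta)g_k$.
\State $H_k=\psi_k(g_1,\ldots,g_k)\in\mathcal{S}^d_{++}$.
\State $x_{k+1}=R_{x_k}(-\alpha_kP_{x_k}(H_k^{-1}m_k))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The two main instances have parameters $\beta_2\in[0,1)$ and $\epsilon>0$. They
start from $v_0=\hat v_0=0$ and use
\begin{align*}
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad H_k=\diag(\sqrt{\hat v_k})+\epsilon I,
\end{align*}
where operations on vectors act entrywise. RAMSGrad takes
$\hat v_k=\max(\hat v_{k-1},v_k)$. RAdam with base step size $\alpha$ takes
\begin{align}\label{eq:adam}
\hat v_k=\frac{v_k}{1-\beta_2^{k+1}},\qquad
\alpha_k=\frac{\alpha}{1-\beta^{k+1}}.
\end{align}
These are the bias corrections of \citet{sakai2025}, with the one for $m_k$
absorbed into the step size.

\section{Convergence analysis}
\subsection{Assumptions and useful lemmas}
The following conditions are those of \citet[Assumption 3.1]{sakai2025}. Their
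separate bound on $\norm{\nabla_k}$ is omitted, because \ref{a1} and \ref{a3}
imply $\norm{\nabla_k}\leq B$.

\begin{assumption}\label{asm:main}
There are constants $\sigma,B,L>0$ and $f_\star\in\real$ such that, for all $k$
and $j$:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{a1} $\ex_k[\grad f_{i_{k,j}}(x_k)]=\nabla_k$.
\item\label{a2} $\ex_k\norm{\grad f_{i_{k,j}}(x_k)-\nabla_k}^2\leq\sigma^2$.
\item\label{a3} $\norm{g_k}\leq B$.
\item\label{a4}
$\abs{\mathrm{D}(f\circ R_x)(\eta)[\eta]-\mathrm{D}f(x)[\eta]}\leq L\norm{\eta}^2$
for all $x\in M$ and $\eta\in T_xM$.
\item\label{a5} $f\geq f_\star$ on $M$.
\end{enumerate}
\end{assumption}

Put $\Delta:=f(x_1)-f_\star$. Fix a curvature bound $\kappa$ of $(M,R)$ and a
number $\tau\in[0,\infty]$ such that
\begin{align*}
\ex_k\norm{\grad f_{i_{k,j}}(x_k)-\nabla_k}^4\leq\tau^4
\quad\text{for all $k$ and $j$}.
\end{align*}
Neither choice is a restriction, since both numbers may be infinite. Under
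\ref{a1} and \ref{a3} we can take $\tau=2B$. Indeed, a mini-batch may repeat a
single index $b_k$ times, so \ref{a3} bounds every sampled gradient.

The first lemma describes the change of $f$ and of its gradient during one step.
Its second inequality is close to the $(L_0,L_1)$-smoothness of
\citet{zhang2020}, with the curvature in the role of $L_1$.

\begin{lemma}\label{lem:geometry}
Suppose that \ref{a4} holds, and let $y=R_x(\eta)$. Then
\begin{align}
f(y)&\leq f(x)+\ip{\grad f(x)}{\eta}+\frac L2\norm{\eta}^2,\label{eq:descent}\\
\norm{\grad f(y)-\grad f(x)}&\leq2L\norm{\eta}
+\min\{1,5\kappa\norm{\eta}\}\big(\norm{\grad f(x)}+\norm{\grad f(y)}\big).
\label{eq:variation}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{apx:geometry}.
\end{proof}

The second lemma concerns moving averages of arbitrary vectors.

\begin{lemma}\label{lem:average}
Let $y_1,\ldots,y_K\in\real^d$, $z_0=0$ and $z_k=\beta z_{k-1}+(1-\beta)y_k$.
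\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Phi_1\geq\Phi_2\geq\cdots\geq0$ are convex functions on $\real^d$ and
$\Phi_1(0)=0$, then $\sum_{k=1}^K\Phi_k(z_k)\leq\sum_{k=1}^K\Phi_k(y_k)$.
\item If $q\in[\beta,1]$ and the matrices $A_k\in\mathcal{S}^d_{++}$ satisfy
$\beta^2A_{k+1}\preceq q^2A_k$, then
\begin{align*}
\sum_{k=1}^K\ip{y_k}{A_kz_k}\geq\frac{1-\beta}{1+q}\sum_{k=1}^K\norm{y_k}_{A_k}^2.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{apx:average}.
\end{proof}

\subsection{Convergence analysis of Algorithm \ref{alg:general}}
All results of this subsection assume that, for some $\mu,\nu>0$ and all $k$,
\begin{align}\label{eq:basic}
\alpha_{k+1}\leq\alpha_k,\qquad \mu I\preceq H_k^{-1}\preceq\nu I.
\end{align}
We write $Q_k:=H_k^{-1}$ and $A_k:=\alpha_kQ_k$, with $\alpha_0:=\alpha_1$ and
$Q_0:=\nu I$. The method is called \emph{monotone} if $A_{k+1}\preceq A_k$ for
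all $k$. In that case the differences $A_{k-1}-A_k$ are positive semidefinite, so
\begin{align}\label{eq:trace}
\sum_{k=1}^K\norm{A_{k-1}-A_k}\leq\tr(A_0-A_K)\leq d\alpha_1\nu.
\end{align}
We split the momentum as $m_k=n_k+e_k$, where $n_0=e_0=0$ and
\begin{align*}
n_k=\beta n_{k-1}+(1-\beta)\nabla_k,\qquad e_k=\beta e_{k-1}+(1-\beta)\xi_k.
\end{align*}
The effects of the curvature and of a changing preconditioner are measured by
\begin{align*}
\Lambda_k:=\min\left\{\frac{\sigma^2}{b_k},
\frac{\kappa^2\nu^2\tau^4\alpha_k^2}{b_k^2}\right\},\qquad
W_K:=\frac{1}{1-\beta}\sum_{k=1}^K\alpha_k
\ex\big[\norm{\nabla_k}\norm{Q_k-Q_{k-1}}\norm{e_k}\big].
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that \ref{a1}, \ref{a2}, \ref{a4}, \ref{a5} and \eqref{eq:basic} hold,
and that $\beta^2A_{k+1}\preceq q^2A_k$ for some $q\in[\beta,1]$ and all $k$. Let
$\Gamma:=(1+3q)/(1-\beta)$. Then, for every $K\geq1$,
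Algorithm \ref{alg:general} satisfies
\begin{align}\label{eq:main}
\sum_{k=1}^K\alpha_k\left(\frac{\mu}{\Gamma}-\frac{\Gamma L\nu^2\alpha_k}{2}\right)
\ex\norm{\nabla_k}^2
\leq\Delta+W_K+\frac{\Gamma L\nu^2\sigma^2}{2}\sum_{k=1}^K\frac{\alpha_k^2}{b_k}
+C_3\beta\sum_{k=1}^K\alpha_k\Lambda_k,
\end{align}
where $C_3:=600\cdot12^3\,\nu^4\mu^{-3}(1-\beta)^{-7}$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \ref{a3} holds and the method is monotone, then $q=\beta$ is admissible
and
\begin{align*}
W_K\leq\frac{2B^2(d+1)\alpha_1\nu}{1-\beta}.
\end{align*}
\item If $\norm{Q_k-Q_{k-1}}\leq\rho_k$ for a deterministic nonincreasing
sequence $(\rho_k)$, then
\begin{align*}
W_K\leq\frac{\mu}{2\Gamma}\sum_{k=1}^K\alpha_k\ex\norm{\nabla_k}^2
+\frac{\Gamma\sigma^2}{2\mu(1-\beta)^2}\sum_{k=1}^K\frac{\alpha_k\rho_k^2}{b_k}.
\end{align*}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark: }For $\beta=q=0$ we have $\Gamma=1$, and part (i) gives
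\eqref{eq:source}. Under \ref{a3}, the entries of $\hat v_k$ in RAMSGrad are
nondecreasing and at most $B^2$. With nonincreasing step sizes, RAMSGrad is
therefore monotone for every $\beta$, with $\mu=(B+\epsilon)^{-1}$ and
$\nu=\epsilon^{-1}$. In part (ii), the choice $\rho_k=\nu$ is always valid. For a
small constant step size, it gives the rate $\mathcal{O}(1/K+1/b)$ without
\ref{a3}, without monotonicity, and with constants independent of $d$ and
$\kappa$.

\begin{proof}
Sums run over $k=1,\ldots,K$ unless stated otherwise. Let
\begin{align*}
S:=\sum\alpha_k\ex\norm{\nabla_k}^2,\qquad
S':=\sum\alpha_k^2\ex\norm{\nabla_k}^2,\qquad
V:=\sigma^2\sum\frac{\alpha_k^2}{b_k}.
\end{align*}
Lemma \ref{lem:average}(i) with $\Phi_k=\alpha_k^2\norm{\cdot}^2$ and
Lemma \ref{lem:moments} give
\begin{align}\label{eq:second}
\sum\alpha_k^2\ex\norm{m_k}^2\leq S'+V,\qquad
\sum\alpha_k^2\ex\norm{e_k}^2\leq V.
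\end{align}

\emph{Step 1: the signal.}
Since $P_{x_k}$ is an orthogonal projection that fixes $\nabla_k$, inequality
\eqref{eq:descent} yields
\begin{align}\label{eq:onestep}
f(x_{k+1})\leq f(x_k)-\ip{\nabla_k}{A_km_k}+\frac L2\norm{A_km_k}^2.
\end{align}
We sum this inequality, substitute $m_k=n_k+e_k$, and apply
Lemma \ref{lem:average}(ii) to $y_k=\nabla_k$ on each sample path. With
$X_k:=\ex\ip{\nabla_k}{Q_ke_k}$, we obtain
\begin{align}\label{eq:step1}
\frac{(1-\beta)\mu}{1+q}S\leq\Delta+\sum\alpha_k\abs{X_k}+\frac{L\nu^2}{2}(S'+V).
\end{align}

\emph{Step 2: a recursion for the noise.}
With $\nabla_0:=0$, the definition of $e_k$ gives
\begin{align*}
\ip{\nabla_k}{Q_ke_k}
&=\beta\ip{\nabla_{k-1}}{Q_{k-1}e_{k-1}}+(1-\beta)\ip{\nabla_k}{Q_{k-1}\xi_k}\\
&\quad+\ip{\nabla_k}{(Q_k-Q_{k-1})e_k}
+\beta\ip{\nabla_k-\nabla_{k-1}}{Q_{k-1}e_{k-1}}.
\end{align*}
The second term has mean zero, because $\nabla_k$ and $Q_{k-1}$ are determined by
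the first $k-1$ mini-batches. Take expectations and absolute values, multiply by
$\alpha_k$, and sum. Since $\alpha_k\leq\alpha_{k-1}$ and $e_0=0$, the first term
contributes at most $\beta\sum\alpha_k\abs{X_k}$. Hence
\begin{align}\label{eq:step2}
\sum\alpha_k\abs{X_k}\leq W_K+\frac{\beta\nu}{1-\beta}J,\qquad
J:=\sum_{k=1}^{K-1}\alpha_{k+1}\ex\big[\norm{\nabla_{k+1}-\nabla_k}\norm{e_k}\big].
\end{align}

\emph{Step 3: the curvature.}
Define
\begin{align*}
\delta:=\frac{(1-\beta)^2\mu}{12\nu}\leq1,\qquad
\lambda_k:=\kappa\nu\alpha_k,\qquad
u_k:=\min\{\norm{e_k},\lambda_k\norm{e_k}^2\}.
\end{align*}
We claim that
\begin{align}\label{eq:cases}
\norm{e_k}\min\{1,5\lambda_k\norm{m_k}\}\leq\delta\norm{n_k}+\frac{10}{\delta}u_k.
\end{align}
If $\norm{e_k}\leq\delta\norm{n_k}$, the first term on the right suffices.
Otherwise $\norm{m_k}\leq2\norm{e_k}/\delta$, and the second term suffices.

The $k$-th step has norm at most $\nu\alpha_k\norm{m_k}$. By
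\eqref{eq:variation}, \eqref{eq:cases} and Young's inequality,
\begin{align*}
\norm{\nabla_{k+1}-\nabla_k}\norm{e_k}
&\leq2L\nu\alpha_k\norm{m_k}\norm{e_k}
+(\norm{\nabla_k}+\norm{\nabla_{k+1}})
\left(\delta\norm{n_k}+\frac{10}{\delta}u_k\right)\\
&\leq L\nu\alpha_k\big(\norm{m_k}^2+\norm{e_k}^2\big)
+\delta\big(\norm{\nabla_k}^2+\norm{\nabla_{k+1}}^2+\norm{n_k}^2\big)
+\frac{100}{\delta^3}u_k^2.
\end{align*}
Lemma \ref{lem:average}(i) gives $\sum\alpha_k\ex\norm{n_k}^2\leq S$. Together
with \eqref{eq:second} and $\alpha_{k+1}\leq\alpha_k$, this implies
\begin{align}\label{eq:step3}
J\leq L\nu(S'+2V)+3\delta S+\frac{100}{\delta^3}\sum\alpha_k\ex[u_k^2].
\end{align}

To bound the last sum, let $\omega_k(t):=\lambda_k^2t^2/(1+\lambda_k^2t)$ for
$t\geq0$, with $\omega_k(t):=t$ if $\kappa=\infty$. Each $\omega_k$ is convex and
nondecreasing, $\omega_{k+1}\leq\omega_k$, and
\begin{align*}
\tfrac12\min\{t,\lambda_k^2t^2\}\leq\omega_k(t)\leq\min\{t,\lambda_k^2t^2\}.
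\end{align*}
Thus Lemma \ref{lem:average}(i) applies to
$\Phi_k(z)=\alpha_k\omega_k(\norm{z}^2)$. With Lemma \ref{lem:moments}, it gives
\begin{align}\label{eq:step4}
\sum\alpha_k\ex[u_k^2]
\leq2\sum\alpha_k\ex\min\{\norm{\xi_k}^2,\lambda_k^2\norm{\xi_k}^4\}
\leq6\sum\alpha_k\Lambda_k.
\end{align}

\emph{Step 4: conclusion.}
Combining \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step3} and
\eqref{eq:step4}, we find
\begin{align*}
(1-\beta)\mu\left(\frac{1}{1+q}-\frac{\beta}{4}\right)S
\leq\Delta+W_K+\frac{L\nu^2}{2}
\left(\frac{1+\beta}{1-\beta}S'+\frac{1+3\beta}{1-\beta}V\right)
+C_3\beta\sum\alpha_k\Lambda_k.
\end{align*}
This proves \eqref{eq:main}, because $\beta\leq q\leq1$ and
\begin{align*}
\frac{1}{1+q}-\frac{1}{1+3q}=\frac{2q}{(1+q)(1+3q)}\geq\frac{\beta}{4}.
\end{align*}

For (i), we have $\norm{\nabla_k}\norm{e_k}\leq2B^2$ and
$\alpha_k(Q_k-Q_{k-1})=A_k-A_{k-1}+(\alpha_{k-1}-\alpha_k)Q_{k-1}$. By
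\eqref{eq:trace}, it follows that
$\sum\alpha_k\norm{Q_k-Q_{k-1}}\leq(d+1)\alpha_1\nu$. For (ii), we use
\begin{align*}
\frac{\rho_k\norm{\nabla_k}\norm{e_k}}{1-\beta}
\leq\frac{\mu}{2\Gamma}\norm{\nabla_k}^2
+\frac{\Gamma\rho_k^2}{2\mu(1-\beta)^2}\norm{e_k}^2
\end{align*}
and apply Lemma \ref{lem:average}(i) with
$\Phi_k=\alpha_k\rho_k^2\norm{\cdot}^2$.
\end{proof}

The constant $C_3$ has not been optimized. When no information on the curvature
is used, a direct argument gives a constant that is exact for $H_k=I$ and $b=1$
(Corollary \ref{cor:exact}). Its range of step sizes does not shrink as
$\beta\to1$.

\begin{theorem}\label{thm:free}
Suppose that \ref{a1}--\ref{a5} and \eqref{eq:basic} hold, that the method is
monotone, and that $L\nu\alpha_1\leq1+\beta$. Then
\begin{align*}
\mu\sum_{k=1}^K\alpha_k\ex\norm{\nabla_k}^2
\leq\frac{2\Delta+8B^2d\alpha_1\nu}{1-\beta}
+(1-\beta)L\nu^2\sigma^2\sum_{k=1}^K\frac{\alpha_k^2}{b_k}
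+\nu\beta^2\sigma^2\sum_{k=1}^K\frac{\alpha_k}{b_k}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\bar m_k:=\beta m_{k-1}+(1-\beta)\nabla_k$, so that
$m_k=\bar m_k+(1-\beta)\xi_k$. Let
$\theta_k:=\beta^2+(1-\beta)L\nu\alpha_k$, which is at most $1$. Expanding
$\norm{\bar m_k-(1-\beta)\nabla_k}_{A_k}^2$ gives
\begin{align*}
2(1-\beta)\ip{\nabla_k}{A_k\bar m_k}
=(1-\beta)^2\norm{\nabla_k}_{A_k}^2+\norm{\bar m_k}_{A_k}^2
-\beta^2\norm{m_{k-1}}_{A_k}^2.
\end{align*}
We multiply \eqref{eq:onestep} by $2(1-\beta)$, insert this identity, and sum.
Since $\norm{A_km_k}^2\leq\nu\alpha_k\norm{m_k}_{A_k}^2$ and
$A_k\preceq A_{k-1}$, we obtain
\begin{align*}
(1-\beta)^2\sum\norm{\nabla_k}_{A_k}^2\leq2(1-\beta)\Delta
+\sum\Big[\theta_k\norm{m_k}_{A_k}^2-\norm{\bar m_k}_{A_k}^2
-2(1-\beta)^2\ip{\nabla_k}{A_k\xi_k}\Big].
\end{align*}
Because $\theta_k\leq1$, the bracket is at most
\begin{align*}
(1-\beta)^2\theta_k\norm{\xi_k}_{A_k}^2+2(1-\beta)\ip{w_k}{A_k\xi_k},
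\qquad w_k:=\theta_k\bar m_k-(1-\beta)\nabla_k.
\end{align*}
Here $\norm{w_k}\leq2B$, $\norm{\xi_k}\leq2B$ and
$\ex_k\ip{w_k}{A_{k-1}\xi_k}=0$. Hence \eqref{eq:trace} implies
$\sum\ex\ip{w_k}{A_k\xi_k}\leq4B^2d\alpha_1\nu$. We also have
$\ex\norm{\xi_k}_{A_k}^2\leq\nu\alpha_k\sigma^2/b_k$. Taking expectations and
dividing by $(1-\beta)^2$ proves the theorem.
\end{proof}

We now turn these inequalities into rates for
\begin{align*}
\mathcal{G}_K:=\frac{\sum_{k=1}^K\alpha_k\ex\norm{\nabla_k}^2}{\sum_{k=1}^K\alpha_k}.
\end{align*}
The plain average $K^{-1}\sum_{k=1}^K\ex\norm{\nabla_k}^2$ equals $\mathcal{G}_K$
for a constant step size and is at most $2\mathcal{G}_K$ for
$\alpha_k=\alpha/\sqrt k$.

\begin{theorem}\label{thm:rates}
Suppose that \ref{a1}--\ref{a5} and \eqref{eq:basic} hold and that the method is
monotone, as is the case for RAMSGrad. Let $\Gamma=(1+3\beta)/(1-\beta)$ and
$\bar\alpha:=\mu/(\Gamma^2L\nu^2)$.
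\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\alpha_k=\alpha$, where $\alpha<2\bar\alpha$ or
$\alpha\leq(1+\beta)/(L\nu)$. For every $\kappa\in[0,\infty]$, we have
$\mathcal{G}_K=\mathcal{O}(1/K+1/b)$ if $b_k=b$, and
$\mathcal{G}_K=\mathcal{O}(1/K)$ if $\sum_kb_k^{-1}<\infty$.
\item Let $\alpha_k=\alpha/\sqrt k$ with any $\alpha>0$, and let $\kappa<\infty$.
Then $\mathcal{G}_K=\mathcal{O}((1+b^{-1}\log K)/\sqrt K)$ if $b_k=b$, and
$\mathcal{G}_K=\mathcal{O}(1/\sqrt K)$ if $\sum_k\alpha_k^2b_k^{-1}<\infty$.
\item Let $b_k=b\leq K$, $\alpha_k=\bar\alpha\sqrt{b/K}$ and $\kappa<\infty$.
Then, with a constant independent of $K$, $b$ and $\kappa$,
\begin{align*}
\mathcal{G}_K=\mathcal{O}\left(\frac{1}{\sqrt{bK}}+\frac{\kappa^2}{bK}\right).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\tau=2B$. Part (i) follows from Theorem \ref{thm:main}(i) and
$\Lambda_k\leq\sigma^2/b_k$ in the first range of $\alpha$, and from
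Theorem \ref{thm:free} in the second.

The parenthesis on the left of \eqref{eq:main} is at least $\mu/(2\Gamma)$
whenever $\alpha_k\leq\bar\alpha$. In (ii), this fails for only finitely many
$k$, and those terms are bounded by \ref{a3}. Furthermore,
$\sum_k\alpha_k\Lambda_k\leq\kappa^2\nu^2\tau^4\sum_k\alpha_k^3<\infty$. Thus the
numerator of $\mathcal{G}_K$ is $\mathcal{O}(1+\sum_{k\leq K}\alpha_k^2/b_k)$,
while its denominator is at least $\alpha\sqrt K$.

In (iii), we divide \eqref{eq:main} by
$\sum_{k\leq K}\alpha_k=\bar\alpha\sqrt{bK}$. The first three terms on the right
become $\mathcal{O}(1/\sqrt{bK})$, and
$\Lambda_k\leq\kappa^2\nu^2\tau^4\bar\alpha^2/(bK)$.
\end{proof}

RAdam is not monotone, so we treat it with Theorem \ref{thm:main}(ii). The
condition $\beta^4\leq\beta_2$ below holds for the default values $0.9$ and
$0.999$. It is a discrete counterpart of the condition that \citet{barakat2021}
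impose on Euclidean Adam in continuous time.

\begin{theorem}\label{thm:adam}
Suppose that \ref{a1}--\ref{a5} hold and that $\beta^4\leq\beta_2<1$. Let
$\mu=(B+\epsilon)^{-1}$, $\nu=\epsilon^{-1}$ and $\Gamma=4/(1-\beta)$. If $b_k=b$
and $\alpha\leq(1-\beta)\mu/(2\Gamma^2L\nu^2)$, then RAdam satisfies
\begin{align*}
\frac1K\sum_{k=1}^K\ex\norm{\nabla_k}^2
\leq C\left(\frac{\Delta}{\alpha K}+\frac{\alpha+(1-\beta_2)}{b}
+\frac{\log(K+1)}{bK}+\min\left\{\frac1b,\frac{\kappa^2\alpha^2}{b^2}\right\}\right),
\end{align*}
where $C$ depends only on $\beta$, $\epsilon$, $\sigma$, $B$ and $L$. In
particular, if $\kappa<\infty$ and both $\alpha$ and $1-\beta_2$ are of order
$K^{-1/2}$, the bound is $\mathcal{O}(1/\sqrt K)$ for $b=1$.
\end{theorem}
\begin{proof}
By \eqref{eq:adam}, we have $\hat v_k=(1-\pi_k)\hat v_{k-1}+\pi_kg_k^2$, where
\begin{align*}
\pi_k:=\frac{1}{\sum_{j=0}^k\beta_2^j}
=1-\beta_2+\frac{\beta_2^{k+1}}{\sum_{j=0}^k\beta_2^j}
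\leq1-\beta_2+\frac{1}{k+1}.
\end{align*}
So the entries of $\hat v_k$ lie in $[0,B^2]$ and change by at most $\pi_kB^2$ at
step $k$. This gives \eqref{eq:basic} and
$\norm{Q_k-Q_{k-1}}\leq\rho_k:=B\sqrt{\pi_k}/\epsilon^2$, and $(\rho_k)$ is
nonincreasing.

Next we check that $q=1$ is admissible. Fix $k$ and let
$p(t):=(1-t^{k+1})/(1-t^{k+2})$ on $[0,1)$. Then
$\alpha_{k+1}=p(\beta)\alpha_k$ and
$\hat v_{k+1}\geq\beta_2p(\beta_2)\hat v_k$. The formulas
\begin{align*}
p(t)=1-\frac{t^{k+1}}{\sum_{j=0}^{k+1}t^j},\qquad
tp(t)=1-\frac{1}{\sum_{j=0}^{k+1}t^j}
\end{align*}
show that $p$ is decreasing and at most $1$, and that $tp(t)$ is increasing.
Therefore
\begin{align*}
\beta_2p(\beta_2)\geq\beta^4p(\beta^4)\geq\beta^4p(\beta)\geq(\beta^2p(\beta))^2.
\end{align*}
It follows that $H_{k+1}\succeq\beta^2p(\beta)H_k$, and hence
$\beta^2A_{k+1}\preceq A_k$.

Finally, $\alpha\leq\alpha_k\leq\alpha/(1-\beta)$. After the first term in the
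bound of Theorem \ref{thm:main}(ii) is moved to the left of \eqref{eq:main}, each
coefficient there is at least $\alpha\mu/(4\Gamma)$. Dividing by
$\alpha\mu K/(4\Gamma)$ gives the result.
\end{proof}

\section{Lower bounds}
In both constructions, the indices are uniform, $R=\Exp$, and $M$ is a closed
subset of the ambient space that is isometric to a Euclidean space. The objective
is $f=F(s)$, where $s$ is one of the isometric coordinates. Given $c,L>0$, we fix
a smooth function $F:\real\to[0,\infty)$ such that
\begin{align}\label{eq:F}
0\leq F''\leq L,\qquad F'=0\text{ on }(-\infty,-2c/L],\qquad
F'=c\text{ on }[0,\infty).
\end{align}
The exponential map is addition in isometric coordinates. Thus $f$ is
geodesically convex, attains its minimum, and satisfies \ref{a4} and \ref{a5}.

\subsection{Bounded curvature}
\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. Let
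$\kappa\in(0,\infty]$, $\alpha,\sigma,L>0$ and $b\geq1$. Then there are a
submanifold $M\subset\real^5$ for which $\kappa$ is a curvature bound of
$(M,\Exp)$, functions $f_1,\ldots,f_8$ satisfying \ref{a1}--\ref{a5} with
$\tau=\sigma$ and $B=2\sigma$, and a diagonal matrix $H$ with
$\frac14I\preceq H^{-1}\preceq2I$, such that the following holds. From every
initial point, Algorithm \ref{alg:general} with $\alpha_k=\alpha$, $b_k=b$ and
$H_k=H$ satisfies $f(x_k)\to\infty$ almost surely and
\begin{align*}
\lim_{k\to\infty}\ex\norm{\nabla_k}^2\geq
c_\beta\min\left\{\frac{\sigma^2}{b},\frac{\kappa^2\sigma^4\alpha^2}{b^2}\right\}.
\end{align*}
\end{theorem}

\noindent\textbf{Remark: }This method is monotone, and the lower bound does not
depend on $L$. After division by $\alpha K$, the first three terms on the right of
\eqref{eq:main} tend to zero as $K\to\infty$ and $L\to0$. Hence $\Lambda_k$ cannot
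be replaced by a quantity of smaller order. The mechanism is a noise-induced
drift, similar to the one in small-mass limits of Langevin equations
\citep{hottovy2015}.

\begin{proof}
\emph{Step 1: the problem.}
Define
\begin{align*}
\bar\sigma:=\frac{\sigma}{\sqrt b},\qquad
h_0:=\frac{(1-\beta)^2}{10^4},\qquad
h:=\min\{\kappa\alpha\bar\sigma,h_0\},\qquad
r:=\frac{\alpha\bar\sigma}{h},\qquad
c:=\frac{\beta h\bar\sigma}{512}.
\end{align*}
Write $\real^5=\real^2\times\real\times\real^2$ and
$a(s):=(\cos(s/r),\sin(s/r))$. Let $M$ be the product of a helix and a plane,
parametrized isometrically by
\begin{align*}
\real\times\real^2\ni(s,y)\mapsto
\left(\frac{r}{\sqrt2}\big(\sin(s/r),-\cos(s/r)\big),\ \frac{s}{\sqrt2},\ y\right).
\end{align*}
Its orthonormal coordinate vectors are $T(s)=(a(s)/\sqrt2,1/\sqrt2,0)$ and two
constant vectors $\partial_1,\partial_2$. Unit-speed geodesics have acceleration
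at most $1/r\leq\kappa$.

Let $H^{-1}=Q$, where $Q(z,t,y):=(z+y/\sqrt2,\ t,\ y+z/\sqrt2)$. This map is
symmetric, with eigenvalues $1$ and $1\pm1/\sqrt2$. The algorithm with a constant
$H$ commutes with orthogonal changes of coordinates, so we can make $H$ diagonal
at the end by rotating the example. Put
\begin{align*}
U(s):=QT(s)=\left(\frac{a(s)}{\sqrt2},\frac{1}{\sqrt2},\frac{a(s)}{2}\right),
\qquad\text{so that}\qquad
\norm{U}\leq2,\quad\norm{U'}\leq\frac1r,\quad\norm{U''}\leq\frac{1}{r^2}.
\end{align*}
With $F$ as in \eqref{eq:F}, the eight functions are
\begin{align*}
f_{j,l}(s,y):=F(s)+\frac{\sigma r}{\sqrt2}\sin\varphi_{j,l},\qquad
\varphi_{j,l}:=\frac{y_j}{r}+a_j(s)+\frac{l\pi}{2},
\end{align*}
for $j\in\{1,2\}$ and $l\in\{0,1,2,3\}$. Their mean is $f=F(s)$, and
\begin{align*}
\grad f_{j,l}-\grad f=\frac{\sigma}{\sqrt2}(\cos\varphi_{j,l})\,w_j,\qquad
w_j:=ra_j'(s)T(s)+\partial_j.
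\end{align*}
This vector has norm at most $\sigma$, and $c\leq\sigma$. Hence
\ref{a1}--\ref{a5} hold with the stated constants.

We have $\ip{U}{w_j}=ra_j'+a_j/2$ and $\ip{U'}{w_j}=a_j'/2$. Since
$\ip{a}{a'}=0$ and $\norm{a'}=1/r$, it follows that
$\sum_j\ip{U}{w_j}\ip{U'}{w_j}=1/(2r)$. Also $\sum_l\cos^2\varphi_{j,l}=2$.
Let $s_k$ be the $s$-coordinate of $x_k$, and put $U_k:=U(s_k)$ and
$U_k':=U'(s_k)$. By the independence of the $b$ samples,
\begin{align}\label{eq:cov}
\ex_k\big[\ip{U_k}{\xi_k}\ip{U_k'}{\xi_k}\big]
=\frac1b\cdot\frac18\cdot\frac{\sigma^2}{2}\cdot2\cdot\frac{1}{2r}
=\frac{\bar\sigma^2}{16r}.
\end{align}

\emph{Step 2: two one-step inequalities.}
Let $Z_k:=\ip{U_k}{e_k}$, $Y_k:=Z_k\ip{U_k'}{e_k}$ and
$\ell_k:=\bar\sigma+\norm{e_k}$. The update is
$s_{k+1}-s_k=-\alpha\ip{U_k}{n_k+e_k}$, and $\norm{n_k}\leq c\leq\bar\sigma$. Thus
\begin{align}\label{eq:sstep}
\abs{s_{k+1}-s_k+\alpha Z_k}\leq2\alpha c,\qquad
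\abs{s_{k+1}-s_k}\leq2\alpha\ell_k.
\end{align}
We expand $U$ at $s_k$ and use \eqref{eq:sstep} and
$c\leq h\bar\sigma=\alpha\bar\sigma^2/r$. This gives
\begin{align}\label{eq:Z}
\ex_{k+1}[Z_{k+1}]=\beta\ip{U_{k+1}}{e_k}
\leq\beta\left(Z_k-\alpha Y_k+\frac{2\alpha c\ell_k}{r}
+\frac{2\alpha^2\ell_k^3}{r^2}\right)
\leq\beta\left(Z_k-\alpha Y_k+\frac{4\alpha^2\ell_k^3}{r^2}\right).
\end{align}
The function $s\mapsto\ip{U(s)}{e_k}\ip{U'(s)}{e_k}$ has Lipschitz constant at
most $3\norm{e_k}^2/r^2$. So \eqref{eq:cov} and \eqref{eq:sstep} give
\begin{align}\label{eq:Y}
\ex_{k+1}[Y_{k+1}]
=\beta^2\ip{U_{k+1}}{e_k}\ip{U_{k+1}'}{e_k}+\frac{(1-\beta)^2\bar\sigma^2}{16r}
\geq\beta^2Y_k+\frac{(1-\beta)^2\bar\sigma^2}{16r}-\frac{6\alpha\ell_k^3}{r^2}.
\end{align}

\emph{Step 3: time averages.}
For a sequence $(\zeta_k)$, write $[\zeta]_K:=K^{-1}\sum_{k=1}^K\zeta_k$. The
sequences $Z_k$, $Y_k$ and $\norm{\xi_k}^4$ are uniformly bounded. By the strong
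law for martingale differences, replacing their $k$-th terms by the conditional
means under $\ex_k$ changes their averages by $o(1)$ almost surely. The limits
below hold on this event.

Lemmas \ref{lem:average}(i) and \ref{lem:moments} give
$\limsup[\norm{e}^4]_K\leq3\bar\sigma^4$. By the H\"older and Minkowski
inequalities,
$\limsup[\ell^3]_K\leq(1+3^{1/4})^3\bar\sigma^3\leq13\bar\sigma^3$. Averaging
\eqref{eq:Y} and using $h\leq h_0$, we obtain
\begin{align*}
\liminf_{K\to\infty}[Y]_K
\geq\frac{\bar\sigma^2}{(1-\beta^2)r}\left(\frac{(1-\beta)^2}{16}-78h\right)
\geq\frac{(1-\beta)\bar\sigma^2}{64r}.
\end{align*}
Averaging \eqref{eq:Z} then yields
\begin{align*}
\limsup_{K\to\infty}[Z]_K
\leq\frac{\beta h\bar\sigma}{1-\beta}\left(-\frac{1-\beta}{64}+52h\right)
\leq-\frac{\beta h\bar\sigma}{128}=-4c.
\end{align*}
By \eqref{eq:sstep}, $\liminf s_K/K\geq2\alpha c>0$. Hence, almost surely,
$f(x_k)\to\infty$ and $\norm{\nabla_k}=c$ for all large $k$. Bounded convergence
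gives $\ex\norm{\nabla_k}^2\to c^2$. The theorem follows with
$c_\beta:=(\beta h_0/512)^2$.
\end{proof}

\subsection{Unbounded curvature}
By Theorem \ref{thm:rates}(ii), diminishing step sizes eventually overcome any
finite curvature. The next theorem gives a single manifold on which they never
do. Let $\varrho_b$ be the expected absolute value of the mean of $b$ independent
uniform signs. Then $\varrho_1=1$, and H\"older's inequality with the second and
fourth moments gives $\varrho_b\geq1/\sqrt{3b}$.

\begin{theorem}\label{thm:diverge}
Let $\beta,\beta_2,\zeta\in(0,1)$, $\epsilon,\sigma,L>0$, $b\geq1$ and
$0<c<\beta\sigma\varrho_b$. Let $(\alpha_k)$ be nonincreasing with
$\sum_k\alpha_k=\infty$. Then there are a curve $M\subset\real^2$, a point
$x_1\in M$, and functions $f_1,\ldots,f_N$ satisfying \ref{a1}--\ref{a5} with
$R=\Exp$ and $B=2\sigma$, such that RAMSGrad with $b_k=b$ satisfies
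\begin{align*}
\mathbb{P}\Big(\norm{\nabla_k}=c\text{ for all }k\geq1
\text{ and }f(x_k)\to\infty\Big)\geq1-\zeta.
\end{align*}
The same statement holds for Algorithm \ref{alg:general} with $H_k=I$.
\end{theorem}
\begin{proof}
We first define a scalar process in which the old momentum always pushes uphill.
We then build a curve on which RAMSGrad follows this process.

\emph{Step 1: the scalar process.}
Let $N:=4b$. Choose $\sigma',\vartheta>0$ such that
$\sigma'+\vartheta\leq\sigma$ and $m:=\sigma'\varrho_b-\vartheta>c/\beta$, and let
\begin{align*}
\mathcal{T}:=\Big\{t\in\real^N\ \Big|\ \textstyle\sum_it_i=0,\
\abs{t_i-(-1)^i\sigma'}<\vartheta\text{ for all }i\Big\}.
\end{align*}
For a multiset $I$ of $b$ indices, put $t_I:=b^{-1}\sum_{i\in I}t_i$. If
$t\in\mathcal{T}$ and $I$ is a random mini-batch, then
\begin{align}\label{eq:tI}
\abs{t_I}\leq\sigma,\qquad\ex[t_I]=0,\qquad
\ex\abs{z+t_I}\geq m\quad\text{for all }z\in\real.
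\end{align}
The last inequality holds because $t_I$ is within $\vartheta$ of $\sigma'$ times
a mean of $b$ uniform signs, and this mean has a symmetric distribution.

Consider the tree whose nodes of depth $k-1$ are the sequences of $k-1$
mini-batches, each regarded as a multiset. Such a node carries a position $s_k$,
real numbers $p_{k-1},v_{k-1},\hat v_{k-1}$, and a vector $t\in\mathcal{T}$ of its
own. At the root, $p_0=v_0=\hat v_0=0$, and $s_1$ is fixed in Step 3. The child
indexed by $I$ is defined by $y_k:=c+t_I$ and
\begin{align}\label{eq:scalar}
\begin{aligned}
p_k&=-\beta\abs{p_{k-1}}+(1-\beta)y_k,&
v_k&=\beta_2v_{k-1}+(1-\beta_2)y_k^2,\\
s_{k+1}&=s_k-\frac{\alpha_kp_k}{\sqrt{\hat v_k}+\epsilon},&
\hat v_k&=\max\{\hat v_{k-1},v_k\}.
\end{aligned}
\end{align}

\emph{Step 2: the vectors $t$ can be chosen so that all positions are distinct.}
At a fixed node, the map $y_k\mapsto p_k/(\sqrt{\hat v_k}+\epsilon)$ is
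finite-to-one. Indeed, let $z:=-\beta\abs{p_{k-1}}$. If the map takes the value
$\lambda$ at $y$, then
\begin{align*}
z+(1-\beta)y=\lambda\big(\sqrt{\hat v_{k-1}}+\epsilon\big)\quad\text{or}\quad
\big(z-\lambda\epsilon+(1-\beta)y\big)^2
=\lambda^2\big(\beta_2v_{k-1}+(1-\beta_2)y^2\big).
\end{align*}
The first equation has one solution. The second is an identity in $y$ only if
$\lambda\neq0$, $z=\lambda\epsilon$ and $v_{k-1}=0$. This cannot occur, because
$v_{k-1}=0$ forces all earlier $y_j$ to vanish, and then $z=0$.

Next, for $I\neq I'$, the linear forms $t_I$ and $t_{I'}$ are independent on the
hyperplane $\sum_it_i=0$. A linear relation would make a combination of the two
multiplicity vectors constant. As $N>2b$, some index lies in neither multiset, so
the constant is zero. The two vectors are distinct and have the same sum, so the
combination is trivial.

We now choose the vectors $t$ in breadth-first order. At each node, only finitely
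many positions have already been defined. By the two facts above and Fubini's
theorem, the set of $t$ for which a child lands on one of them, or on a sibling,
is null in the hyperplane. Since $\mathcal{T}$ is nonempty and relatively open,
we can choose $t$ outside this set.

\emph{Step 3: the process moves uphill.}
We have $\abs{y_k}\leq2\sigma$ and $\abs{p_k}\leq2\sigma$. Let
$d_k:=\beta\abs{p_k}-(1-\beta)y_k$. Then $\abs{d_k}\leq2\sigma$, and
\eqref{eq:tI} and \eqref{eq:scalar} give
\begin{align*}
\ex_k[d_k]\geq(1-\beta)(\beta m-c)=:2\delta>0,\qquad
-\sum_{k=1}^np_k=\sum_{k=1}^nd_k-\beta\abs{p_n}.
\end{align*}
For $C>0$, the Azuma--Hoeffding inequality gives
\begin{align*}
\mathbb{P}\left(\sum_{k=1}^nd_k<\delta n-C\right)
\leq\exp\left(-\frac{(\delta n+C)^2}{32\sigma^2n}\right)
\leq\exp\left(-\frac{\delta^2n+2\delta C}{32\sigma^2}\right).
\end{align*}
Fix $C$, depending only on $\delta$, $\sigma$ and $\zeta$, so that these bounds
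sum over $n\geq1$ to at most $\zeta$. Put $C':=C+2\sigma$ and
$s_1:=C'\alpha_1/\epsilon$. Call a node of depth $n$ \emph{good} if
$\sum_{k=1}^j(-p_k-\delta)\geq-C'$ for all $j\leq n$. With probability at least
$1-\zeta$, every visited node is good.

Along each branch, the weights $\alpha_k/(\sqrt{\hat v_k}+\epsilon)$ are
nonincreasing and lie between $\alpha_k/(2\sigma+\epsilon)$ and
$\alpha_1/\epsilon$. Summation by parts shows that every good node of depth $n$
satisfies
\begin{align}\label{eq:escape}
s_{n+1}\geq s_1-\frac{C'\alpha_1}{\epsilon}
+\frac{\delta}{2\sigma+\epsilon}\sum_{k=1}^n\alpha_k
=\frac{\delta}{2\sigma+\epsilon}\sum_{k=1}^n\alpha_k.
\end{align}
There are finitely many nodes of each depth. Hence the set $\Sigma$ of positions
of good nodes is a locally finite subset of $[0,\infty)$.

\emph{Step 4: the curve.}
Give the root the sign $o_1:=1$. Along each branch, choose $o_{k+1}\in\{-1,1\}$
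such that $o_{k+1}o_kp_k=-\abs{p_k}$. By Step 2, each $z\in\Sigma$ is the
position of exactly one node. Denote the sign and the vector of that node by
$o(z)$ and $t(z)$.

Take pairwise disjoint closed intervals centered at the points of $\Sigma$, with
positive lengths whose sum is at most $1$. For $z\in\Sigma$, let
$\chi_z:\real\to[0,1]$ be smooth, supported in the interval around $z$, and equal
to $1$ exactly at $z$. Define
\begin{align*}
\phi(s):=\frac{\pi}{2}\Big(1-\sum_{z\in\Sigma}o(z)\chi_z(s)\Big),\qquad
\gamma(s):=\int_0^s(\cos\phi(u),\sin\phi(u))\,du.
\end{align*}
The curve $\gamma$ is smooth and has unit speed. The function $\sin\phi$ is
positive outside $\Sigma$ and equals $1$ outside the intervals. So the second
coordinate of $\gamma$ is an increasing homeomorphism of $\real$, and $\gamma$ is
a proper embedding. Let $M:=\gamma(\real)$ and $x_1:=\gamma(s_1)$. With $F$ as in
\eqref{eq:F}, let
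\begin{align*}
f_i(\gamma(s)):=F(s)+\int_0^s\sum_{z\in\Sigma}t_i(z)\chi_z(u)\,du,
\qquad i=1,\ldots,N.
\end{align*}
The mean of these functions is $F(s)$, and
$\norm{\grad f_i-\grad f}\leq\sigma$ everywhere. Thus \ref{a1}--\ref{a5} hold
with $B=2\sigma$.

Suppose that $x_k=\gamma(s_k)$ for a good node. Then $\gamma'(s_k)=(o_k,0)$ and
$F'(s_k)=c$, so $g_k=(o_ky_k,0)$. By induction and the choice of the signs,
$m_k=(o_kp_k,0)$, and the first diagonal entry of $H_k$ is
$\sqrt{\hat v_k}+\epsilon$. Therefore $x_{k+1}=\gamma(s_{k+1})$. On the event that
all visited nodes are good, RAMSGrad thus follows \eqref{eq:scalar} forever, and
\eqref{eq:escape} proves the claim.

For $H_k=I$, replace each of the denominators $\sqrt{\hat v_k}+\epsilon$,
$\epsilon$ and $2\sigma+\epsilon$ by $1$. The map in Step 2 is then injective,
and the rest of the proof is unchanged.
\end{proof}

In particular, the conclusion of \citet[Theorem 3.6]{sakai2025}, which is
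convergence with $\alpha_k=\alpha/\sqrt k$ and a fixed mini-batch size, does not
extend to any $\beta>0$ under Assumption \ref{asm:main} alone. The size of the
failure is as follows.

\begin{corollary}\label{cor:exact}
Let $\beta\in[0,1)$, $B\geq2\sigma$ and $b_k=b$. Let $(\alpha_k)$ be
nonincreasing with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Let
$\mathcal{G}_\infty$ be the supremum of $\limsup_K\mathcal{G}_K$ over all problems
that satisfy \ref{a1}--\ref{a5} with the constants $\sigma$, $B$ and $L$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $H_k=I$, $b=1$ and $L\alpha_1\leq1+\beta$, we have
$\mathcal{G}_\infty=\beta^2\sigma^2$.
\item For RAMSGrad with $\beta_2\in(0,1)$ and $L\alpha_1\leq(1+\beta)\epsilon$,
we have
\begin{align*}
\frac{\beta^2\sigma^2}{3b}\leq\mathcal{G}_\infty
\leq\left(1+\frac{B}{\epsilon}\right)\frac{\beta^2\sigma^2}{b}.
\end{align*}
\end{enumerate}
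\end{corollary}
\begin{proof}
Since $\sum_{k\leq K}\alpha_k^2=o(\sum_{k\leq K}\alpha_k)$,
Theorem \ref{thm:free} gives
$\mathcal{G}_\infty\leq(\nu/\mu)\beta^2\sigma^2/b$. For $\beta>0$,
Theorem \ref{thm:diverge} gives $\mathcal{G}_\infty\geq(1-\zeta)c^2$. Let
$\zeta\to0$ and $c\to\beta\sigma\varrho_b$.
\end{proof}

\section{Conclusion}
We extended the convergence theorem of \citet{sakai2025} to arbitrary constant
momentum and to a class of preconditioners that contains RAdam. Momentum costs
one additional term, of order $\min\{1/b,\kappa^2\alpha^2/b^2\}$, and this order
is optimal for the framework. On compact manifolds the term leaves the known
rates unchanged. Without a curvature bound, it leaves a worst-case error of order
$\beta^2\sigma^2/b$ that diminishing step sizes cannot remove.

The sharpness results have three limits. We have not determined the best
dependence of $C_3$ on $\beta$ and $\nu/\mu$. The lower bound for finite $\kappa$
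uses a constant diagonal preconditioner instead of the RAMSGrad rule. Both lower
bounds use noncompact manifolds, so a smaller term may be valid on a particular
compact one.

\appendix
\section{Moments of the mini-batch gradient}
\begin{lemma}\label{lem:moments}
Under \ref{a1} and \ref{a2}, we have $\ex_k[\xi_k]=0$ and
\begin{align*}
\ex_k\norm{\xi_k}^2\leq\frac{\sigma^2}{b_k},\qquad
\ex_k\norm{g_k}^2\leq\norm{\nabla_k}^2+\frac{\sigma^2}{b_k},\qquad
\ex_k\norm{\xi_k}^4\leq\frac{3\tau^4}{b_k^2}.
\end{align*}
\end{lemma}
\begin{proof}
Given the past, $b_k\xi_k$ is a sum of $b_k$ i.i.d.\ centered vectors $Z_j$. This
proves all claims but the last. In the expansion of the fourth power, every term
in which some $Z_j$ appears exactly once has mean zero. Hence
\begin{align*}
\ex_k\norm{b_k\xi_k}^4=b_k\ex_k\norm{Z_1}^4
+b_k(b_k-1)\Big(\big(\ex_k\norm{Z_1}^2\big)^2+2\ex_k\big[\ip{Z_1}{Z_2}^2\big]\Big)
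\leq3b_k^2\tau^4,
\end{align*}
where the second summand is absent if $b_k=1$.
\end{proof}

\section{Proof of Lemma \ref{lem:geometry}}\label{apx:geometry}
\begin{proof}
Let $u\in T_xM$ be a unit vector, and write $\gamma(t):=R_x(tu)$ and
$G:=\grad f$. Applying \ref{a4} to $tu$ gives
\begin{align*}
\abs{(f\circ\gamma)'(t)-(f\circ\gamma)'(0)}\leq Lt\qquad(t>0).
\end{align*}
Integrating this inequality proves \eqref{eq:descent}. Dividing it by $t$ and
letting $t\to0$ gives $\abs{(f\circ\gamma)''(0)}\leq L$.

We use the following standard facts \citep[Chapter 5]{boumal2023}. The derivative
of $G:M\to\real^d$ is
\begin{align*}
\mathrm{D}G(x)[u]=\Hess f(x)[u]+\sff(u,G(x)).
\end{align*}
Here $\Hess f(x)$ is a self-adjoint operator on $T_xM$, and $\sff$ is a symmetric
bilinear map into the normal space. Moreover, $\sff(u,u)$ is the normal component
of $\gamma''(0)$.

Now $(f\circ\gamma)''(0)=\ip{\Hess f(x)[u]}{u}+\ip{G(x)}{\gamma''(0)}$ and
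$\norm{\gamma''(0)}\leq\kappa$. By self-adjointness,
$\norm{\Hess f(x)}\leq L+\kappa\norm{G(x)}$. For unit vectors $u$ and $w$,
polarization gives
$\norm{\sff(u,w)}\leq\frac{\kappa}{4}(\norm{u+w}^2+\norm{u-w}^2)=\kappa$.
Therefore
\begin{align}\label{eq:DG}
\norm{\mathrm{D}G(x)}\leq L+2\kappa\norm{G(x)}\qquad\text{for all }x\in M.
\end{align}

Inequality \eqref{eq:variation} is trivial if $\eta=0$, and it follows from the
triangle inequality if $5\kappa\norm{\eta}\geq1$. In the remaining case, write
$\eta=tu$ with $t>0$ and $\kappa t<1/5$. By Definition \ref{def:kappa},
$\norm{\gamma'(s)}\leq1+\kappa s$ on $[0,t]$, so this arc has length at most
$1.1t$. Let $D:=\max_{0\leq s\leq t}\norm{G(\gamma(s))-G(x)}$. Integrating
\eqref{eq:DG} along the arc gives
\begin{align*}
D\leq1.1t\big(L+2\kappa\norm{G(x)}+2\kappa D\big)
\leq1.1t\big(L+2\kappa\norm{G(x)}\big)+0.44D.
\end{align*}
Hence $D\leq2Lt+4\kappa t\norm{G(x)}$, which implies \eqref{eq:variation}.
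\end{proof}

\section{Proof of Lemma \ref{lem:average}}\label{apx:average}
\begin{proof}
(i) Put $\Phi_0:=\Phi_1$. Convexity and $\Phi_k\leq\Phi_{k-1}$ give
\begin{align*}
\Phi_k(z_k)\leq\beta\Phi_{k-1}(z_{k-1})+(1-\beta)\Phi_k(y_k).
\end{align*}
We sum over $k$, use $\Phi_0(z_0)=0$ and $\Phi_K(z_K)\geq0$, and divide by
$1-\beta$.

(ii) If $q=0$, then $\beta=0$ and $z_k=y_k$, so equality holds. Let $q>0$. In any
inner product space, comparing coefficients shows that
\begin{align*}
\ip{z-w}{z}-\frac{\norm{z-w}^2}{1+q}
=\frac q2\norm{z}^2-\frac{1}{2q}\norm{w}^2+\frac{1-q}{2q(1+q)}\norm{qz+w}^2.
\end{align*}
We apply this identity with the inner product defined by $A_k$, with $z=z_k$, and
with $w=\beta z_{k-1}$. Then $z-w=(1-\beta)y_k$ and
$\norm{w}_{A_k}^2\leq q^2\norm{z_{k-1}}_{A_{k-1}}^2$, where both sides are zero
for $k=1$. Dropping the last term of the identity gives
\begin{align*}
(1-\beta)\left(\ip{y_k}{A_kz_k}-\frac{1-\beta}{1+q}\norm{y_k}_{A_k}^2\right)
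\geq\frac q2\left(\norm{z_k}_{A_k}^2-\norm{z_{k-1}}_{A_{k-1}}^2\right).
\end{align*}
The right-hand sides sum to $\frac q2\norm{z_K}_{A_K}^2\geq0$.
\end{proof}

\end{document}
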